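\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\nOPT}{\overline{\mathrm{OPT}}}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof of the Hartline--Johnsen--Shah Approximation Scheme for Prior-Independent Online Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Hartline, Johnsen and Shah. The theorem assumes that the class of input distributions has a small cover, and that best responses on the cover can be found and evaluated efficiently and have polynomially bounded ratios. It concludes that a robust algorithm within $\epsilon$ of optimal, for inputs of length $T$, can be computed in time $\poly(T,1/\epsilon)$. Our proof bounds the Euclidean length of one integer vector, which is updated by a rounded form of regret matching$^+$. It uses no equilibria, no minimax theorem and no outside result on learning or linear programming. We also give a short proof of the application to finite-horizon ski rental with i.i.d.\ weather. This proof needs no description of the Bayesian optimal algorithm, and it lowers the original bound of $\tilde O(T^{12}\epsilon^{-3})$ arithmetic operations to $O(T^{9}\epsilon^{-3})$.
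\end{abstract}

\section{Introduction}

We study the computation of prior-independent online algorithms. Such an algorithm faces inputs from an unknown distribution in a known class. Its expected cost is divided by that of the best online algorithm for the same distribution, and it is judged by the largest such ratio over the class. Closed forms for the optimal algorithm are rare, so it is natural to ask when a near-optimal one can be computed.

\citet{HJS24}, henceforth HJS, give four properties under which this can be done in polynomial time. They then verify the properties for finite-horizon ski rental. Their proof restricts a zero-sum game to a finite cover of the distributions and computes an approximate equilibrium by no-regret learning or by the ellipsoid method. It then lifts the equilibrium to the original game and converts it into a minimax guarantee.

The argument here is direct. Each distribution in the cover has a counter, and we repeatedly best respond to the prior proportional to the counters. A counter rises when the response does worse on its distribution than on the prior, and falls when it does better. This change has nonpositive inner product with the vector of counters, so that vector grows only as the square root of the number of rounds. Consequently the responses are good on average for every distribution.

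\subsection{Results and Technical Contributions}

\paragraph{The General Framework.}
Theorem~\ref{t:main} is the main result of HJS (their Theorem~4.2), with the same four hypotheses and the same conclusion. The complete proof consists of Fact~\ref{f:weak}, Lemma~\ref{l:finite} and one application of the cover. Its only estimate is the expansion of a square. There is no learning rate, exponential or logarithm. The priors sent to the best-response routine have polynomially bounded integer weights, so their precision needs no separate analysis. The price is a number of rounds that is linear in the size of the cover, where multiplicative weights needs only a logarithmic number. This does not affect the theorem.

\paragraph{Ski Rental.}
For ski rental with i.i.d.\ weather, Theorem~\ref{t:ski} improves the operation count in Theorem~4.14 of HJS from $\tilde O(T^{12}\epsilon^{-3})$ to $O(T^9\epsilon^{-3})$. Three observations shorten the proof.
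\begin{itemize}
\item Counting costs day by day shows that the expected cost, divided by the probability of good weather, is the expectation of a bounded function. HJS obtain such a representation by regrouping the terms of a binomial expansion.
\item One recurrence finds best responses, evaluates them and computes the benchmark.
\item To control the ratio at a point between two grid points, we hold fixed the algorithm that is optimal at that point and differentiate a single polynomial twice. HJS instead characterize the Bayesian optimal algorithm and discretize separately each interval on which it is constant. Our grid is uniform, and its error is quadratic in the spacing.
\end{itemize}

\subsection{Related Work}

Statement numbers and comparisons refer to the 2024 arXiv version of HJS. A conference version is \citet{HJS26}. We take from HJS the framework and three features of the ski-rental analysis: stopping only on good days, cancelling the probability of good weather from the ratio, and backward induction on counts. Their results on subgame optimality are separate from this theorem and are not treated here. \citet{GHH24} apply the framework to forecast aggregation, again through online learning and approximate equilibria.

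Solving a game by repeated best responses to multiplicative weights is due to \citet{FS99}. \citet{HLP19} give ellipsoid and multiplicative-weights algorithms for games with a best-response oracle. The closest reduction to ours is that of \citet{CLSS17}, from robust optimization over finitely many objectives to Bayesian optimization. Like us, they compare each response directly with the robust optimum. They then invoke the regret bound for multiplicative weights.

The potential argument in Lemma~\ref{l:finite} is not new. The squared-distance potential comes from \citet{Bla56} and underlies the regret matching of \citet{HM00}. Apart from scaling and rounding, our update is the regret matching$^+$ of \citet{Tam14}, analyzed by \citet{TBJB15}. \citet{JBBB12} run a regret minimizer against a best-responding opponent in extensive-form games. For the general theorem, our contribution is only to show that an integer form of this argument can replace the whole equilibrium computation. The ski-rental proof is, as far as we know, new. Its calculus is standard: differentiation of a multilinear expectation, as in the Margulis--Russo formula, and the error bound for linear interpolation.

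Section~\ref{s:prelims} fixes notation. Section~\ref{s:framework} proves the main theorem in full and then treats ski rental. The three ski-rental lemmas are proved in Appendix~\ref{a:proofs}.

\section{Robust Algorithm Design}
\label{s:prelims}

Fix a class $\cF$ of distributions over inputs of length $T$ and a class $\cA$ of deterministic algorithms. Write $A(F)\ge 0$ for the expected cost of $A\in\cA$ on $F\in\cF$. The Bayesian optimal cost is $\OPT_F(F)=\min_{A\in\cA}A(F)$. It is assumed positive, so that the \emph{ratio}
\[
u(A,F)=\frac{A(F)}{\OPT_F(F)}
\]
is defined. For a randomized algorithm $A'\in\Delta(\cA)$, put $u(A',F)=\E_{A\sim A'}[u(A,F)]$.

\begin{definition}
The optimal robust ratio is
\[
\beta=\inf_{A'\in\Delta(\cA)}\ \sup_{F\in\cF}u(A',F).
\]
A randomized algorithm $A'$ is \emph{$\epsilon$-optimal} if $u(A',F)\le\beta+\epsilon$ for every $F\in\cF$.
\end{definition}

The prior-independent problem is the case in which each $F\in\cF$ has i.i.d.\ coordinates. Throughout, $0<\epsilon\le1$.

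A \emph{prior} is a probability distribution $\pi$ on a finite subset of $\cF$. A \emph{best response} to $\pi$ is an $A\in\cA$ that minimizes $\E_{F\sim\pi}[u(A,F)]$.

\begin{fact}
\label{f:weak}
If $A$ is a best response to $\pi$, then $\E_{F\sim\pi}[u(A,F)]\le\beta$.
\end{fact}

\begin{proof}
For every $A'\in\Delta(\cA)$ we have $\E_{F\sim\pi}[u(A,F)]\le\E_{F\sim\pi}[u(A',F)]\le\sup_{F}u(A',F)$.
\end{proof}

\section{Efficient Computation of Robust Algorithms}
\label{s:framework}

We begin with the four hypotheses of HJS, under their original names.

\begin{property}[Small-Cover]
\label{p:cover}
For each $\epsilon$ there is a set $\cF_\epsilon\subseteq\cF$ of size $\poly(T,1/\epsilon)$ such that every $F\in\cF$ has a representative $G\in\cF_\epsilon$ with $|u(A,F)-u(A,G)|\le\epsilon/4$ for all $A\in\cA$.
\end{property}

\begin{property}[Efficient Best Response]
\label{p:br}
A best response to any prior on $\cF_\epsilon$ can be computed in time polynomial in $T$ and the size of the description of the prior.
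\end{property}

\begin{property}[Efficient Utility Computation]
\label{p:util}
For each best response $A$ so computed and each $G\in\cF_\epsilon$, the ratio $u(A,G)$ can be computed in time $\poly(T)$.
\end{property}

\begin{property}[Bounded Best Response Utility]
\label{p:bound}
There is an integer $U=\poly(T)$ such that $u(A,G)\le U$ whenever $G\in\cF_\epsilon$ and $A$ is a best response to a prior on $\cF_\epsilon$.
\end{property}

HJS state Small-Cover in terms of balls, and the representative of $F$ is then the center of a ball containing $F$. As in their proof, the cover and the bound $U$ are available to the computation.

\begin{theorem}[\citealp{HJS24}]
\label{t:main}
Under Properties \ref{p:cover}--\ref{p:bound}, an $\epsilon$-optimal randomized algorithm can be computed in time $\poly(T,1/\epsilon)$.
\end{theorem}

The computation is the following procedure. It takes a set $\cG\subseteq\cF$ of $n$ distributions and positive integers $k$ and $U$.

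\medskip
\noindent\textbf{Counter Procedure.} Let $N=nk^2U^2$ and $w_0=0\in\mathbb{Z}^{\cG}$. For $s=1,\dots,N$:
\begin{enumerate}
\item Let $\pi_s$ be the prior on $\cG$ proportional to $w_{s-1}$, or the uniform prior if $w_{s-1}=0$. Compute a best response $A_s$ to $\pi_s$ and its value $v_s=\E_{G\sim\pi_s}[u(A_s,G)]$.
\item For each $G\in\cG$, set
\[
d_s(G)=\big\lfloor k\,(u(A_s,G)-v_s)\big\rfloor,
\qquad
w_s(G)=\max\{0,\ w_{s-1}(G)+d_s(G)\}.
\]
\end{enumerate}
Output the uniform mixture $A'$ of $A_1,\dots,A_N$.

\begin{lemma}
\label{l:finite}
Suppose that $u(A_s,G)\le U$ for all $s$ and all $G\in\cG$. Then every counter $w_s(G)$ is an integer in $[0,N]$, and $u(A',G)\le\beta+2/k$ for all $G\in\cG$.
\end{lemma}

\begin{proof}
The vector $u(A_s,\cdot)-v_s$ has mean zero under $\pi_s$, so it is orthogonal to $w_{s-1}$. Since $w_{s-1}\ge0$ and we round down, $\langle w_{s-1},d_s\rangle\le0$. The $n$ entries of $d_s$ lie in $[-kU,kU]$, so $\|d_s\|^2\le N$ in the Euclidean norm. Hence
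\[
\|w_s\|^2\le\|w_{s-1}+d_s\|^2\le\|w_{s-1}\|^2+N.
\]
Thus $\|w_s\|^2\le N^2$ in all $N$ rounds, and no counter exceeds $N$.

On the other hand, $w_s\ge w_{s-1}+d_s$, and $v_s\le\beta$ by Fact~\ref{f:weak}. So for each $G\in\cG$,
\begin{equation}
\label{e:sum}
N\ \ge\ w_N(G)\ \ge\ \sum_{s=1}^N d_s(G)\ \ge\ N\Big(k\big(u(A',G)-\beta\big)-1\Big).
\end{equation}
This rearranges to $u(A',G)\le\beta+2/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Run the procedure with $\cG=\cF_\epsilon$, $k=\lceil4/\epsilon\rceil$ and the bound $U$ of Property~\ref{p:bound}. If $G$ is the representative of $F\in\cF$, then Property~\ref{p:cover} and Lemma~\ref{l:finite} give
\[
u(A',F)\le u(A',G)+\epsilon/4\le\beta+\epsilon.
\]
There are $N=\poly(T,1/\epsilon)$ rounds. Each prior is described by $n$ integers in $[0,N]$, so each round takes polynomial time by Properties \ref{p:br} and~\ref{p:util}.
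\end{proof}

\begin{remark}
The approximate equilibrium that HJS compute along the way can also be read off. Inequality \eqref{e:sum} holds with $v^*=\max_s v_s$ in place of $\beta$, so $u(A',F)\le v^*+\epsilon$ for all $F\in\cF$. Against a prior $\pi_s$ with $v_s=v^*$, every algorithm has expected ratio at least $v^*$. Hence neither side of the pair $(A',\pi_s)$ gains more than $\epsilon$ by deviating.
\end{remark}

\subsection{Prior-Independent Finite-Horizon Ski Rental}

There are $T$ days. Day $t$ is good ($X_t=1$) with probability $p$ and bad ($X_t=0$) otherwise, independently of the other days. After seeing $X_t$, an algorithm that has not yet stopped either \emph{continues} and pays $X_t$, or \emph{stops}, pays $B>0$ and pays nothing afterwards. The algorithm knows $T$, $B$ and a number $\delta\in(0,1]$ such that $p\in[\delta,1]$. We identify a distribution with its parameter $p$, so $\cF=[\delta,1]$.

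On an input with $g$ good days, every algorithm pays at least $\min\{g,B\}$. If $B\le1$, stopping on the first good day always meets this bound. If $B\ge T$, never stopping does. We therefore assume $1<B<T$.

Postponing a stop from a bad day to the next good day, or dropping it if no good day comes, never raises the cost. We therefore let $\cA$ consist of all deterministic online algorithms that stop only on good days. This changes neither $\OPT_p(p)$ nor $\beta$.

\subsubsection{Normalized Costs}

A \emph{history} is a string $x\in\{0,1\}^t$ with $0\le t<T$. If it has $i$ ones and $j$ zeros, the input begins with it with probability $\Pr_p[x]=p^i(1-p)^j$. Let $c_A(x)\in\{0,1,B\}$ be the payment of $A\in\cA$ on the day after history $x$, if that day is good. That day is good with probability $p$, independently of the history, and bad days are free. Hence $A(p)=p\,\bar A(p)$, where
\begin{equation}
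\label{e:cost}
\bar A(p)=\sum_{x}c_A(x)\Pr\nolimits_p[x]=\E_p[h_A(\X)],
\qquad
h_A(\X)=\sum_{t=0}^{T-1}c_A(X_1,\dots,X_t).
\end{equation}
Extend $\bar A$ and $h_A$ to randomized algorithms by averaging, and let $\nOPT(p)=\min_{A\in\cA}\bar A(p)$. The factor $p$ cancels from the ratio:
\[
u(A,p)=\bar A(p)\big/\,\nOPT(p).
\]
By the next lemma, this denominator is at least one however small $\delta$ is.

\begin{lemma}
\label{l:bounds}
For every $A\in\cA$, input $\X$ and $p\in[\delta,1]$, we have $1\le h_A(\X)\le T^2$ and $1\le u(A,p)\le T$.
\end{lemma}

\subsubsection{Best Responses and Discretization}

To use the Counter Procedure we need a best-response routine and a finite set of distributions. The first expression for $\bar A$ in \eqref{e:cost} gives the routine.

\begin{lemma}
\label{l:dp}
Given a prior on $n$ points of $[\delta,1]$, a best response and its ratios at those points can be computed with $O(nT^2)$ arithmetic operations.
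\end{lemma}

The second expression shows that a uniform grid can serve as the finite set.

\begin{lemma}
\label{l:grid}
For an integer $r\ge1$, let $\cG_r=\{\delta+(1-\delta)\ell/r:\ell=0,\dots,r\}$. For every $A'\in\Delta(\cA)$ and $p\in[\delta,1]$,
\[
u(A',p)\le\max_{q\in\cG_r}u(A',q)+\frac{T^5}{2r^2}.
\]
\end{lemma}

These lemmas yield the approximation scheme. Like HJS we count arithmetic operations, among which we include comparisons and rounding.

\begin{theorem}
\label{t:ski}
For every $T$, $B>0$ and $\delta,\epsilon\in(0,1]$, an $\epsilon$-optimal algorithm for prior-independent ski rental with $p\in[\delta,1]$ can be computed with $O(T^9\epsilon^{-3})$ arithmetic operations.
\end{theorem}

\begin{proof}
Run the Counter Procedure on $\cG_r$ with $r=\lceil\sqrt{T^5/\epsilon}\,\rceil$, $k=\lceil4/\epsilon\rceil$ and $U=T$. By Lemmas \ref{l:finite} and~\ref{l:bounds}, the output has ratio at most $\beta+\epsilon/2$ on the grid. By Lemma~\ref{l:grid}, it has ratio at most $\beta+\epsilon$ on $[\delta,1]$. The grid has $n\le r+1$ points. There are $nk^2T^2$ rounds, each costing $O(nT^2)$ by Lemma~\ref{l:dp}. The total is $O(n^2k^2T^4)=O(T^9\epsilon^{-3})$.
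\end{proof}

\section{Conclusion}

This paper reproves the two computational results of HJS by elementary arguments.

First, under their four properties, a near-optimal robust algorithm is obtained by mixing best responses to integer counters. The analysis bounds the length of the vector of counters.

Second, for ski rental with i.i.d.\ weather, a day-by-day cost formula gives both the best-response recurrence and a second-order bound for a uniform grid. The result is a scheme with $O(T^9\epsilon^{-3})$ operations. We have not tried to optimize these exponents.

\appendix
\section{Proofs for Section 3}
\label{a:proofs}

\begin{proof}[Proof of Lemma~\ref{l:bounds}]
The sum $h_A(\X)$ has $T$ terms, each in $[0,B]\subseteq[0,T]$, and its first term is $1$ or $B$. This gives the first claim. On an input with $g$ good days, $A$ pays at most
\[
gB=\max\{g,B\}\cdot\min\{g,B\}\le T\min\{g,B\},
\]
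while every algorithm pays at least $\min\{g,B\}$. Taking expectations gives $u(A,p)\le T$. The bound $u(A,p)\ge1$ holds by definition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:dp}]
Given coefficients $\lambda_q\ge0$ on the $n$ points, we first minimize $\sum_q\lambda_q\bar A(q)$ over $A\in\cA$. By \eqref{e:cost}, a history $x$ with $i$ ones and $j$ zeros contributes $c_A(x)\,m(i,j)$ to this sum, where
\[
m(i,j)=\sum_q\lambda_q\,q^i(1-q)^j.
\]
Define $V(i,j)=0$ for $i+j=T$, and for $i+j<T$ define
\begin{equation}
\label{e:dp}
V(i,j)=V(i,j+1)+\min\big\{B\,m(i,j),\ \ m(i,j)+V(i+1,j)\big\}.
\end{equation}
We claim that $V(i,j)$ is the least total contribution of $x$ and its extensions, over algorithms that have not stopped during $x$. Argue by backward induction on $i+j$. Such an algorithm is still running after $x0$, which accounts for the first term. On a good day after $x$ it has two choices. If it stops, then $c_A(x)=B$, and $x1$ and its extensions contribute nothing. If it continues, then $c_A(x)=1$ and it is still running after $x1$. The decisions after $x0$ and after $x1$ can be chosen independently, which proves the claim. The table of minimizing choices in \eqref{e:dp} is thus an optimal algorithm, with value $V(0,0)$. Computing $m$ and $V$ takes $O(nT^2)$ operations.

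Now use this three times. With $\lambda$ the indicator of a single point $q$, it gives $\nOPT(q)$ in $O(T^2)$ operations. With $\lambda_q=\pi(q)/\nOPT(q)$, it gives a best response $A$ to the prior $\pi$. With $\lambda$ again the indicator of $q$, and each minimum in \eqref{e:dp} replaced by the choice in the table of $A$, it gives $\bar A(q)$ in $O(T^2)$ operations. The total over all $n$ points is $O(nT^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:grid}]
Let $\gamma=\max_{q\in\cG_r}u(A',q)$. Fix $p$, and let $A^*\in\cA$ be Bayesian optimal for $p$. For $z\in[0,1]$ define the polynomial
\[
\varphi(z)=\bar{A'}(z)-\gamma\,\bar{A^*}(z)=\E_z[f(\X)],
\qquad f=h_{A'}-\gamma\,h_{A^*}.
\]
By Lemma~\ref{l:bounds}, $1\le\gamma\le T$ and $|f|\le T^3$. At each grid point $q$ we have $\bar{A'}(q)\le\gamma\,\nOPT(q)\le\gamma\,\bar{A^*}(q)$, so $\varphi(q)\le0$.

Let $\Phi(z_1,\dots,z_T)$ be the expectation of $f$ when the days are independent and day $t$ is good with probability $z_t$. Then $\varphi(z)=\Phi(z,\dots,z)$, and $\Phi$ is affine in each variable. So $\partial_t^2\Phi=0$, and for $t\ne t'$ the derivative $\partial_t\partial_{t'}\Phi$ is a signed sum of the four values of $\Phi$ with $z_t,z_{t'}\in\{0,1\}$. The chain rule gives $|\varphi''|\le T^2\cdot4T^3=4T^5$ on $[0,1]$.

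If $p$ is a grid point, the lemma is immediate. Otherwise let $q<p<q'$ be the neighboring grid points, so that $q'-q\le1/r$. The function $\varphi(z)-2T^5(z-q)(q'-z)$ is convex on $[q,q']$ and nonpositive at both ends. It is therefore nonpositive at $p$, and
\[
\bar{A'}(p)-\gamma\,\nOPT(p)=\varphi(p)\le2T^5(p-q)(q'-p)\le\frac{T^5}{2r^2}.
\]
Dividing by $\nOPT(p)\ge1$ completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{t:ski} does not use Small-Cover, but that property follows by differentiating once. For $f=h_A$, each $\partial_t\Phi$ is a difference of two numbers in $[1,T^2]$. So every $\bar A$ is $T^3$-Lipschitz, and so is their minimum $\nOPT$. Since $\nOPT\ge1$ and $u\le T$,
\[
|u(A,p)-u(A,q)|\le|\bar A(p)-\bar A(q)|+u(A,q)\,|\nOPT(p)-\nOPT(q)|\le2T^4|p-q|.
\]
Thus $\cG_r$ with $r=\lceil8T^4/\epsilon\rceil$ satisfies Property~\ref{p:cover}. Lemmas \ref{l:bounds} and~\ref{l:dp} and their proofs give the other three properties, so ski rental is also an instance of Theorem~\ref{t:main}.
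\end{remark}

\end{document}
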